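# When Neutral Moderation Silences: Sharp Conditions for the Spiral of Silence under Convex Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Liu (2025) show that removing toxic posts can encourage non-toxic creation by an ideological majority while discouraging it in the minority. They assume two groups, linear reach, uniformly distributed motives to post, and a toxic share $x\le 2/3$. We allow $K$ groups, any smooth, convex, decreasing reach function with values in $[0,1]$, and any symmetric unimodal density of motives that is at most $1/2$ and continuous on $(-1,1)$. For an explicit index $\mu$, their comparative statics hold at every level of moderation if $x<1-\mu$ and $(K-1)\mu\le1$. As guarantees over all populations and degrees of polarization, both bounds are best possible for each such reach function. With the original reach and reader behavior, $x<3/4$ and $K\le5$ suffice. Outside the bounds, with uniform motives, the comparative statics change direction at most once as moderation tightens. Finally, we add reader exit, with exponential thresholds, to the original specification with toxic users split equally. Exit enlarges the region of polarized creation when it is mild or moderation is strict, but can otherwise reverse the effect.

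## 1 Introduction

> "Protection, therefore, against the tyranny of the magistrate is not enough: there needs protection also against the tyranny of the prevailing opinion and feeling."
>
> — John Stuart Mill, *On Liberty* (1859, ch. 1)

A platform that deletes a toxic post frees attention for other posts. Authors who expect approval welcome the attention, and authors who expect hostility do not. A rule that never looks at viewpoint can therefore change which viewpoints are expressed.

Bao and Liu (2025), hereafter BL, formalize this mechanism. Their main result, Proposition 1, divides affective polarization into three ranges. Stricter moderation raises non-toxic creation in both ideological groups in the lowest range and lowers it in both in the highest. In between, the majority creates more and the minority less. The result assumes two groups, linear reach, uniform motives to post, a particular cost of disliking, and a toxic share of at most $2/3$. BL check other reach functions numerically and leave reader exit as a conjecture. To our knowledge, theirs is the strongest existing result on this question.

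This paper asks how far the conclusion extends. We keep BL's model of readers but allow any number $K$ of groups and any cost of disliking in $(0,1)$. Reach may be any smooth, convex, decreasing function with values in $[0,1]$. Motives may have any symmetric unimodal density that is at most $1/2$ and continuous on $(-1,1)$. In general this model has no closed-form equilibrium.

We obtain two main findings. First, one index $\mu$ controls the answer. It depends on the reach function and on the backlash a post can attract. BL's conclusion holds throughout if the toxic share is below $1-\mu$ and $(K-1)\mu\le1$. If either inequality is violated, it fails for some population and degree of polarization. With BL's reach function and readers, this raises the admissible toxic share from $2/3$ to anything below $3/4$, and the number of groups from two to five. Both numbers are optimal when creators are maximally averse to dislikes. Other specifications can be less forgiving: with reach $1/(1+V)$, where $V$ is content supply, the corresponding bound on the toxic share is $1/4$.

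Second, the conclusion fails only when moderation fails to reduce toxic content. Deletion spares a toxic author the backlash that her post would have drawn, so light moderation can attract more toxic posts than it removes. All of BL's signs are then reversed. With uniform motives this happens only below a single turning point.

We also extend the model to test BL's conjecture that reader exit reinforces polarized creation. We use their specification, with toxic users split equally and exponential exit thresholds, and study the equilibrium in which the majority keeps the larger audience. Exit always raises majority creation and lowers minority creation among non-toxic users. It also widens the range in which *moderation* polarizes, provided exit is mild or moderation is strict. Without this proviso the latter claim can fail.

The paper relates to three literatures. The first studies the economics of moderation. Liu, Yildirim and Zhang (2022) examine how revenue models shape moderation, and Dwork et al. (2023) how moderation shapes membership. Our framework, the attention channel and the two-group thresholds are due to BL. Our contribution is the general theorem, its sharpness, and the analysis of reversal and exit.

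The second studies the spiral of silence (Noelle-Neumann, 1974). Gaisbauer, Olbrich and Banisch (2020) and Sarkar and Hadfield (2024) model the choice between expression and silence, and Kanik and Hakobyan (2026) model posting for popularity. Here silence responds to the removal of other people's posts.

The third studies competition for attention (Iyer and Katona, 2016) and aggregate interactions. Reducing equilibrium to one equation in an aggregate is standard (Acemoglu and Jensen, 2013), and our exit equation has the logit form of Brock and Durlauf (2001).

Section 2 presents the model and Section 3 the main results. Section 4 adds exit, and Section 5 concludes.

## 2 Model

A unit mass of users is divided into $K\ge2$ ideological groups of sizes $\lambda_i>0$. Group $i$ contains a mass $t_i\ge0$ of toxic users and a mass $n_i=\lambda_i-t_i\ge0$ of non-toxic users. The toxic share is $x=\sum_i t_i\in(0,1)$. Each user reads, and may write one post of her own type.

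### 2.1 Content Consumption

Let $\alpha\in[0,1]$ measure affective polarization. A post gives a reader utility $-z+\varepsilon_r$, where $\varepsilon_r\sim U[-1,1]$ and
$$z=\alpha\,\mathbf 1[\text{author is in another group}]+(1-\alpha)\,\mathbf 1[\text{post is toxic}].$$
She likes the post if her utility is at least $0$. She dislikes it if her utility is at most $-\gamma$, where $\gamma\in(0,1)$. Authors value a like at $1$ and a dislike at $\omega\in[-1,0)$. Define
$$\kappa=\frac{1-\omega}{2}\le 1,\qquad d=|\omega|\Big(1-\frac\gamma2\Big),\qquad p=\frac d\kappa ,$$
so that $0<d\le p<1$. A reader's expected reaction is worth
$$\frac{1-z}{2}+\omega\,\frac{1+z-\gamma}{2}=\kappa(1-p-z).$$
Thus $d$ is the largest possible expected backlash. Averaging over readers, a non-toxic post from group $i$ earns $\kappa b_i$ and a toxic one earns $\kappa e_i$, where
$$b_i=1-p-\alpha(1-\lambda_i),\qquad e_i=\alpha\lambda_i-p,\qquad -p\le e_i\le b_i\le 1-p. \tag{1}$$

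### 2.2 Content Creation and Moderation

The platform removes a fraction $\beta\in[0,1]$ of toxic posts. Write $s=1-\beta$. When the surviving supply is $V$, each surviving post has reach $R=\rho(V)$. A user posts if the product of survival probability, reach and engagement, plus a private motive with distribution $F$, is positive. We maintain two assumptions.

**Assumption R.** The function $\rho:[0,1]\to[0,1]$ is continuously differentiable and convex, with $\rho'<0$ on $[0,1)$.

**Assumption F.** The distribution $F$ has a density $f\le1/2$ that is symmetric about $0$, nonincreasing on $[0,\infty)$, and continuous on $(-1,1)$.

Assumption F implies $f>0$ on $(-1,1)$. It covers $U[-1,1]$, which we call *uniform*, and the standard normal, logistic, Laplace and Cauchy laws. The *BL specification* has $K=2$, $\lambda_A=\frac12+\delta$, $\lambda_B=\frac12-\delta$, $\gamma=\frac12$, $\rho(V)=1-V$ and uniform $F$.

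### 2.3 Equilibrium Concept

Put $r=\kappa R$. Non-toxic users in group $i$ post at rate $P_i=F(rb_i)$. The surviving toxic volume is $\Phi=s\sum_i t_iF(sre_i)$. In a rational expectations equilibrium,
$$R=\rho(V),\qquad V=\sum_i n_iP_i+\Phi. \tag{2}$$
Lemma 1 also allows *group-specific* policies, in which $s$ is replaced by $s_i\in[0,1]$ for group $i$.

## 3 Analysis

By (1), $b_i$ has the sign of $\alpha_i-\alpha$, where
$$\alpha_i=\frac{1-p}{1-\lambda_i}.$$
Smaller groups have lower thresholds. We say that the **spiral pattern** holds at $\beta$ if, in equilibrium,
$$\frac{d\Phi}{d\beta}<0\qquad\text{and}\qquad \operatorname{sign}\frac{dP_i}{d\beta}=\operatorname{sign}(\alpha_i-\alpha)\ \text{ for all } i .$$
It is **reversed** if all these signs are flipped.

The pattern gives universal empowerment for $\alpha<\min_i\alpha_i$ and universal suppression for $\alpha>\max_i\alpha_i$. In between, creation is polarized: large groups create more and small groups less. In the BL specification,
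$$\alpha_B=\underline\alpha(\delta)\equiv\frac{2+\omega}{(1+2\delta)(1-\omega)},\qquad \alpha_A=\bar\alpha(\delta)\equiv\frac{2+\omega}{(1-2\delta)(1-\omega)}.$$
BL's Proposition 1 asserts these signs of $dP_i/d\beta$ for that specification when $x\le2/3$.

We first link the pattern to the effectiveness of moderation. All proofs are in the Appendix.

**Lemma 1 (Effective Moderation and Silence).** *Under Assumptions R and F, for any $x$ and $K$:*

*(a) Every policy, neutral or group-specific, has a unique equilibrium.*

*(b) If a change between two such policies lowers $\Phi$, the change in $P_i$ has the sign of $\alpha_i-\alpha$.*

*(c) For a neutral policy, let $u_i=sre_i$ and*
$$G=\sum_i t_i\,[F(u_i)+u_if(u_i)].$$
*The spiral pattern holds if $G>0$ and is reversed if $G<0$. If $G=0$, all the derivatives in its definition vanish.*

BL motivate their bound on $x$ as ensuring that moderation reduces toxic exposure. Lemma 1 shows that a reduction in toxic volume is all that matters. A platform cannot protect a group with $\alpha_i<\alpha$ by enforcing its rules more lightly on that group, as long as total toxic volume still falls.

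The two terms in $G$ can conflict. The first counts the posts that stricter moderation deletes. The second is negative when toxic posts draw backlash, and counts the users who start posting because deletion shields them. The difficulty is to sign their sum at an equilibrium that we cannot compute.

Let $V_0$ be the largest $V\in[0,1]$ with $\rho(V)\ge1/(2d)$, and set $V_0=0$ if there is none. Define
$$\mu=p\cdot\max\{4V_0-1,\,0\}.$$
This index depends only on $\rho$, $\omega$ and $\gamma$.

**Proposition 1 (Sharp Conditions for the Spiral of Silence).** *Let Assumptions R and F hold.*

*(a) **Sufficiency.** If*
$$x<1-\mu\qquad\text{and}\qquad (K-1)\mu\le1,$$
*the spiral pattern holds for all $\alpha,\beta\in[0,1]$, all group sizes and all allocations of toxic users.*

*(b) **Strict moderation.** For any $x$ and $K$, it holds whenever $\beta\ge1-1/(2d)$.*

*(c) **Sharpness.** Let $F$ be uniform. If $x\ge1-\mu$, the pattern fails at $\alpha=\beta=0$, and it is reversed there if $x>1-\mu$. If $(K-1)\mu>1$, it is reversed at $\alpha=1$, $\beta=0$ for some $K$-group populations with arbitrarily small $x$. These reversals persist under small changes in $\alpha$, $\beta$ and the masses.*

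With linear reach and $\gamma=1/2$,
$$\mu=\max\Big\{\frac{9|\omega|-8}{2+2|\omega|},\,0\Big\}\le\frac14 .$$
Part (a) therefore contains BL's Proposition 1. It extends that result simultaneously to $x<3/4$, to $K\le5$, and to every $F$ satisfying Assumption F. If $|\omega|\le8/9$, no restriction on $x$ or $K$ is needed. By part (b), none is needed when $\beta\ge1/3$ either. Table 1 gives other cases.

| Reach $\rho(V)$ | $\gamma$ | $\mu$ | Toxic share | Groups |
|---|---|---|---|---|
| $1-V$ | $1/2$ | $1/4$ | $x<3/4$ | $K\le5$ |
| $1-V$ | $1/4$ | $5/8$ | $x<3/8$ | $K=2$ |
| $e^{-V}$ | $1/2$ | $3\ln\frac32-\frac34$ | $x<0.5336\ldots$ | $K\le3$ |
| $1/(1+V)$ | $1/2$ | $3/4$ | $x<1/4$ | $K=2$ |
| $(1-V)^2$ | $1/2$ | $0$ | any | any |

*Table 1: Sharp bounds for $\omega=-1$.*

The middle three rows show that $x\le2/3$ need not suffice once the reach function or the cost of disliking changes. BL report that numerical checks with inverse and exponential reach preserve their pattern. We have not seen the appendix containing those checks, so we cannot compare parameter values.

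The two conditions have a common explanation. Shielding matters most when reach is high, which requires that few people post. A large toxic share depresses posting because toxic authors expect backlash. Fragmentation does so because every author faces an audience consisting mostly of opponents.

For uniform motives we can also describe what happens outside the bounds.

**Proposition 2 (A Single Turning Point).** *Let Assumption R hold and let $F$ be uniform. For any population and any $\alpha$, there is $\beta^\dagger\in[0,1/2)$ such that the spiral pattern is reversed for $\beta<\beta^\dagger$ and holds for $\beta>\beta^\dagger$.*

*Suppose also that $\rho(V)=1-V$, and put $N=\sum_i n_ib_i$ and $\bar e=\sum_i t_ie_i/x$. If $\bar e<0$ and*
$$\Delta\equiv 2+x-\frac{2+\kappa N}{\kappa|\bar e|}>0,$$
*then $\beta^\dagger=(\sqrt{1+x\Delta}-1)/x$. Otherwise $\beta^\dagger=0$.*

For example, take linear reach, $\gamma=1/2$, $\omega=-1$, $\alpha=1$, $x=0.1$ and twenty equal groups. Then $\beta^\dagger\approx0.07$. On such a platform, a trial of light moderation would show both toxic volume and non-toxic creation rising. Full enforcement would lower both.

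## 4 Extension: Reader Exit

BL conjecture that if dissatisfied readers can leave, minority attrition will increase imbalance and hasten polarized creation. We study this in the BL specification with $x\le2/3$ and $t_A=t_B=x/2$, as in their own extensions. Let $\alpha>0$ and $0<\delta<(1-x)/2$.

A reader in group $i$ has expected utility per post
$$W_i=-\alpha\cdot(\text{out-group share of surviving posts})-(1-\alpha)\,\Phi/V .$$
She stops reading if $W_i<-\zeta$, where $\zeta$ is exponential with rate $\eta$. She therefore stays with probability $\exp(\eta W_i)$, and $\eta=0$ denotes no exit.

The pool of potential creators and the reach function are unchanged. Engagement is now averaged over the remaining audience, whose group shares are $\frac12\pm m$. Equilibrium requires (2), with these shares in place of $\lambda_i$ in (1), together with
$$\ln\frac{1+2m}{1-2m}=\ln\frac{1+2\delta}{1-2\delta}+\eta\,(W_A-W_B). \tag{3}$$

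**Proposition 3 (Exit and Moderation).** *In this setting, for every $\eta\ge0$ and $\beta\in[0,1]$, there is exactly one equilibrium with $m\ge0$. It has the following properties.*

*(a) **Amplification.** As $\eta$ rises from $0$ to $\infty$, $m$ rises strictly from $\delta$ toward $1/2$, $P_A$ rises strictly, and $P_B$ falls strictly.*

*(b) **A wider polarized region.** Let $\eta>0$, and suppose $\eta\le1/2$ or $\beta\ge3/4$. Then $m$ and $W_A-W_B$ have positive derivatives in $\beta$. Moreover,*
$$\frac{dP_A}{d\beta}>0\ \text{ if }\alpha\le\bar\alpha(m),\qquad \frac{dP_B}{d\beta}<0\ \text{ if }\alpha\ge\underline\alpha(m).$$
*The interval $[\underline\alpha(m),\bar\alpha(m)]$ strictly contains $[\underline\alpha(\delta),\bar\alpha(\delta)]$.*

*(c) **Reversal.** Let $\omega=-1$ and $\alpha=1/2$, which lies inside BL's polarized region. For every sufficiently small $\delta>0$, there is an $\eta$ such that at $\beta=0$,*
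$$\frac{dm}{d\beta}<0,\qquad \frac{dP_A}{d\beta}<0<\frac{dP_B}{d\beta}.$$

Parts (a) and (b) confirm the conjecture in this setting and show that the effect can be large. Suppose $\beta\ge3/4$ and $\alpha>(2+\omega)/(2-2\omega)$. Then any initial imbalance $\delta>0$, however small, produces polarized creation once $\eta$ is large enough.

Part (c) shows that (b) needs some restriction. When exit has made the audience much more lopsided than the pool of creators, backlash falls mainly on toxic minority authors. Light moderation shields them most. The minority's share of the feed then rises, and its readers return.

## 5 Conclusion

Under Assumptions R and F, any removal policy that reduces toxic volume discourages the groups whose non-toxic posts meet net hostility. Proposition 1 gives the best possible bounds on the toxic share and the number of groups under which this is guaranteed at every level of neutral moderation. For platforms, it follows that adjusting removal rates across groups cannot remove the side effect while still reducing toxicity. Some other instrument is needed, such as changing who sees a post.

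Several questions remain open. We do not cover nonconvex reach or motives with density above $1/2$. Our exit results use the BL specification and concern only the equilibrium with $m\ge0$. We do not claim that the constants $1/2$ and $3/4$ in Proposition 3(b) are optimal.

## References

Acemoglu, D. and Jensen, M. K. (2013). Aggregate comparative statics. *Games and Economic Behavior*, 81:27–49.

Bao, Y. and Liu, J. (2025). Spiral of silence: How neutral moderation polarizes content creation. arXiv:2511.19680.

Brock, W. A. and Durlauf, S. N. (2001). Discrete choice with social interactions. *Review of Economic Studies*, 68(2):235–260.

Dwork, C., Hays, C., Kleinberg, J., and Raghavan, M. (2023). Content moderation and the formation of online communities: A theoretical framework. arXiv:2310.10573.

Gaisbauer, F., Olbrich, E., and Banisch, S. (2020). The dynamics of opinion expression. arXiv:1912.12631.

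Iyer, G. and Katona, Z. (2016). Competing for attention in social communication markets. *Management Science*, 62(8):2304–2320.

Kanik, Z. and Hakobyan, Z. (2026). Strategic expression, popularity traps, and welfare in social media. arXiv:2601.01370.

Liu, Y., Yildirim, P., and Zhang, Z. J. (2022). Implications of revenue models and technology for content moderation strategies. *Marketing Science*, 41(4):831–847.

Noelle-Neumann, E. (1974). The spiral of silence: A theory of public opinion. *Journal of Communication*, 24(2):43–51.

Sarkar, A. and Hadfield, G. K. (2024). Rational silence and false polarization: How viewpoint organizations and recommender systems distort the expression of public opinion. arXiv:2403.06264.

## Appendix

By (1), every argument of $F$ in the equilibrium equations lies in $(-1,1)$. There $F$ is continuously differentiable, $f>0$ and $0<F<1$. Hence $V,R\in(0,1)$ in equilibrium. Derivatives at endpoints are one-sided, and $y^+=\max\{y,0\}$.

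### A.1 Proof of Lemma 1

Consider a supply function
$$V(R)=c+\sum_j m_jS_jF(S_jRE_j),\qquad R\in[0,1],$$
with values in $(0,1)$. Here $c\ge0$, $m_j\geq 0$, $S_j\in[0,1]$, $E_j\in[-d,1)$ and $M=\sum_jm_jS_j>0$. Since $F(0)=1/2$ and $f\le1/2$,
$$V(R)\ge M(1-dR)/2,\qquad V'(R)\ge-Md/2 .$$
At a solution of $R=\rho(V(R))$, convexity gives
$$0<-\rho'(V)\le\frac{\rho(0)-\rho(V)}V\le\frac{1-R}V .$$
Therefore
$$\rho'(V)V'(R)\le\frac{d(1-R)}{1-dR}\le d<1. \tag{4}$$
The function $R-\rho(V(R))$ is negative at $0$ and positive at $1$. By (4), its derivative is positive at every zero. It therefore has exactly one zero, is negative before it, and is positive after it.

(a) Apply this with $c=0$ and the sum over all user types. By (4) and the implicit function theorem, the equilibrium is continuously differentiable in $\alpha$, $\beta$ and the masses.

(b) Apply it with $c=\Phi$ and the sum $C(R)=\sum_in_iF(\kappa Rb_i)$. Equilibrium reach is the unique zero of $R-\rho(C(R)+\Phi)$. Lowering $\Phi$ lowers this function strictly, so it raises $R$. Then $P_i=F(\kappa Rb_i)$ moves with the sign of $b_i$.

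(c) At fixed $R$, we have $\partial V/\partial\beta=-G$. Differentiating (2) in two ways gives
$$(1-\rho'V')\frac{dR}{d\beta}=-\rho'G,\qquad (1-\rho'C')\frac{dR}{d\beta}=\rho'\,\frac{d\Phi}{d\beta}.$$
Both factors in parentheses are positive by (4). Thus $dR/d\beta$ and $-d\Phi/d\beta$ have the sign of $G$. Finally, $dP_i/d\beta=\kappa b_if(rb_i)\,dR/d\beta$. ∎

### A.2 Proof of Proposition 1

Let $\ell=\min_i\lambda_i\le1/2$ and
$$J=(1-\alpha)(1-x)+\alpha\sum_i\lambda_i^2 .$$
Since $b_i=e_i+1-\alpha$,
$$\sum_i n_ib_i+\sum_i t_ie_i=J-p. \tag{5}$$
For (a) and (b), Lemma 1 reduces the task to showing $G>0$. Suppose that $G\le0$.

**Step 1: Reach must be high.** Let $\Psi=F-\frac12$. This function is odd and nondecreasing. On $[0,\infty)$ it is concave and satisfies $uf(u)\le\Psi(u)\le u/2$.

Put $z_i=(-e_i)^+\le p$ and $\bar z=\sum_it_iz_i/x$. For either sign of $e_i$,
$$F(u_i)+u_if(u_i)\ge\tfrac12-2\Psi(srz_i).$$
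So $G\le0$ implies $\sum_i(t_i/x)\Psi(srz_i)\ge1/4$. Consequently
$$\Psi(srp)\ge\tfrac14,\qquad sr\bar z\ge\tfrac12. \tag{6}$$
In particular $sRd=srp\ge1/2$. Since $R<1$, this forces $\beta<1-1/(2d)$, which proves (b).

Now assume the hypotheses of (a). From (6), $p>1/2$. Put $r_0=1/(2p)$ and $\epsilon=r-r_0$. Then $sr\ge r_0$ and $\epsilon\ge0$. Also $z_i\le p-\alpha\ell$ for every $i$, because $\alpha\ell\le 1/2<p$. By (6),
$$\frac{r_0}{r}\le\frac{\bar z}{p}\le1-\alpha\ell. \tag{7}$$

**Step 2: A lower bound on supply.** Concavity and (6) give, for $0\le y\le p$,
$$\Psi(ry)\ge\Psi(sry)\ge\frac yp\,\Psi(srp)\ge\frac{r_0y}{2}. \tag{8}$$
This applies to $b_i^+$ and $e_i^+$, which are at most $1-p<p$.

For non-toxic users, use (8) if $b_i>0$ and $f\le1/2$ otherwise. In both cases,
$$2F(rb_i)\ge1+rb_i-\epsilon b_i^+ . \tag{9}$$
For toxic users, the same argument gives $2F(sre_i)\ge1-srz_i+r_0e_i^+$. Hence
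$$2\Phi\ge x(s-s^2r\bar z)+sr_0\sum_it_ie_i^+ .$$
We remove $s$ from both terms. By (6),
$$(s-s^2r\bar z)-(1-r\bar z)=(1-s)\big((1+s)r\bar z-1\big)\ge0 .$$
Also $sr_0\ge r_0^2/r\ge2r_0-r=r-2\epsilon$. Since $e_i=e_i^+-z_i$, it follows that
$$2\Phi\ge\sum_it_i\,(1+re_i-2\epsilon e_i^+). \tag{10}$$
Combine (9), (10) and (5), using $b_i^+,e_i^+\le1-p$ and $rp=\frac12+\epsilon p$:
$$2V\ge1+r(J-p)-2\epsilon(1-p)=\tfrac12+rJ-\epsilon(2-p). \tag{11}$$

**Step 3: An upper bound on supply.** Since $R\ge1/(2d)$, we have $0<V\le V_0$. The definition of $\mu$ gives $2V_0\le\frac12+r_0\mu$. As $\mu<1$ and $r_0<1$, this implies $V_0<1$, so $\kappa\rho(V_0)=r_0$.

Convexity and $\kappa\rho(0)\le1$ now give $r\le1-(1-r_0)V/V_0$. Therefore
$$2V\le\Big(\frac12+r_0\mu\Big)\frac{1-r}{1-r_0}=\frac12+r_0\mu-\epsilon\,\frac{p+\mu}{2p-1}.$$
We have $\mu/(2p-1)\ge\mu$ and
$$\frac{p}{2p-1}-(2-p)=\frac{2(1-p)^2}{2p-1}\ge0 .$$
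Hence
$$2V\le\tfrac12+r_0\mu-\epsilon(2-p+\mu). \tag{12}$$

**Step 4: The bounds are incompatible.** By (11) and (12), $rJ\le\mu(r_0-\epsilon)=\mu(2r_0-r)$. With (7), this gives
$$J\le\mu(1-2\alpha\ell).$$
On the other hand, the Cauchy–Schwarz inequality and $(K-1)\mu\le1$ give
$$\sum_i\lambda_i^2\ge\ell^2+\frac{(1-\ell)^2}{K-1}>\mu(1-2\ell).$$
Since also $1-x>\mu$,
$$J>(1-\alpha)\mu+\alpha\mu(1-2\ell)=\mu(1-2\alpha\ell).$$
This contradiction proves (a).

**Step 5: Sharpness.** Let $F$ be uniform and $\bar e=\sum_it_ie_i/x$. Then
$$G=\tfrac x2\,(1+2sr\bar e). \tag{13}$$
At $\beta=0$, (5) gives $V(R)=\frac12\big(1+\kappa R(J-p)\big)$.

Either hypothesis in (c) implies $\mu>0$. Thus $V_0=\frac14+\frac{\mu}{4p}$, and $R_0\equiv1/(2d)$ satisfies $R_0\le\rho(V_0)<1$. Note that $V(R_0)=\frac14+\frac J{4p}$.

First take $\alpha=0$, so that $J=1-x$ and $\bar e=-p$. If $x>1-\mu$, then $V(R_0)<V_0$, so $\rho(V(R_0))>R_0$. By A.1, equilibrium reach exceeds $R_0$, and (13) gives $G<0$. If $x=1-\mu$, then $V_0=V(R_0)<1$ and $\rho(V_0)=R_0$. The equilibrium is $R_0$, and $G=0$.

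Next suppose $(K-1)\mu>1$ and take $\alpha=1$. Let one group have size $x$ and consist of all the toxic users. Let the other groups have equal sizes. Then $\bar e=x-p$, and for small $x$ we have $G<0$ exactly when
$$R>R_1\equiv\frac1{2\kappa(p-x)}.$$
As $x\to0$, $R_1\to R_0$ and $J\to1/(K-1)<\mu$. So $V(R_1)$ tends to a limit below $V_0$, and $\rho(V(R_1))>R_1$ for small $x$. Hence $G<0$.

Both reversals persist under small perturbations because $G$ is continuous in the parameters. ∎

### A.3 Proof of Proposition 2

At a zero of $G$, (13) gives $\bar e<0$, and A.1 gives $dR/d\beta=0$. Therefore $dG/d\beta=-xr\bar e>0$ there. So $G$ has at most one zero, with negative values before it and positive values after it. By Proposition 1(b), $G>0$ for $\beta\ge1-1/(2d)$, and this cutoff is below $1/2$. The first claim follows from Lemma 1(c).

For linear reach, (2) gives $R=(1+\beta x)/(2+\kappa N+\kappa xs^2\bar e)$, with a positive denominator. Substitute this in (13) and use
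$$xs^2+2s(1+\beta x)=2+x-2\beta-x\beta^2. \tag{14}$$
Then $G$ has the sign of $2+\kappa N+\kappa\bar e\,(2+x-2\beta-x\beta^2)$. If $\bar e\ge0$, this is positive. If $\bar e<0$, it equals $\kappa|\bar e|(x\beta^2+2\beta-\Delta)$, which gives the formula. ∎

### A.4 Proof of Proposition 3

**Creation for a given audience.** Fix $m\in[0,\frac12)$ and put
$$k=\kappa\alpha,\qquad a=\frac{2+\omega}4-\frac k2,\qquad q=\frac{3\omega}4+\frac k2 .$$
Engagement is $a\pm km$ for non-toxic posts and $q\pm km$ for toxic posts, with the plus sign for group $A$. We have $q\le a$, $a\ge-\frac14$, $a+\frac k2\le\frac12$ and $-\frac34\le q\le\frac14$. Define
$$\begin{aligned}
w&=1+\beta x, & L&=1-x+xs^2,\\
D_0&=(1-x)(1+a)+xs(1+sq), & D&=D_0+2k\delta m,\\
Q&=D+w, & Z&=Q+2swq,\\
Y&=\delta(1+a)+kmL/2 .
\end{aligned}$$
Let $v_i$ be the surviving supply of group $i$. Summing posting rates gives
$$2V=1-\beta x+R\big[(1-x)a+xs^2q+2k\delta m\big],\qquad v_A-v_B=\delta+R(\delta a+kmL/2).$$
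With $R=1-V$, these yield $R=w/Q$ and $W_A-W_B=\alpha g$, where
$$g=\frac{v_A-v_B}{V}=\delta+\frac{wY}{D}.$$
The partial derivatives are
$$R_\beta=\frac{xZ}{Q^2},\qquad g_\beta=\frac{x\,(YZ-kmswD)}{D^2},\qquad g_m=\frac{wk\,\big(LD_0-4\delta^2(1+a)\big)}{2D^2}. \tag{15}$$
Finally, $P_{A}$ and $P_B$ equal $\frac12\big(1+R(a\pm km)\big)$, and
$$\frac{\partial}{\partial m}\big[R(a\pm km)\big]=kR\Big[\pm1-\frac{2\delta(a\pm km)}{Q}\Big].$$
Since $Q>1$ and $|2\delta(a\pm km)|<1$,
$$\partial P_A/\partial m>0>\partial P_B/\partial m. \tag{16}$$

**Uniqueness and part (a).** We have $L\ge1-x$, $D_0\ge(1-x)(1+a)$ and $2\delta<1-x$. By (15), $g_m$ is positive and decreasing in $m$. Hence
$$\Lambda(m)=\ln\frac{1+2m}{1-2m}-\ln\frac{1+2\delta}{1-2\delta}-\eta\alpha g$$
is strictly convex on $[0,\frac12)$. It is negative at $0$ and tends to $\infty$ at $\frac12$. So it has exactly one zero, and $\Lambda'>0$ there. At that zero,
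$$\frac{dm}{d\eta}=\frac{\alpha g}{\Lambda'}>0,\qquad \frac{dm}{d\beta}=\frac{\eta\alpha g_\beta}{\Lambda'}. \tag{17}$$
At $\eta=0$ we have $m=\delta$. Since $g\ge\delta$, (3) gives $m\to\frac12$ as $\eta\to\infty$. Together with (16), this proves (a).

**Part (b).** We first show that
$$Z>\tfrac54k. \tag{18}$$
By (14),
$$Z=2+(1-x)a+(2+x-2\beta-x\beta^2)q+2k\delta m .$$
If $q\ge0$, then $a\ge0$ and $Z\ge2$. If $q<0$, then $Z>2+(1-x)a+(2+x)q$. The right side is affine in $\alpha$. It is at least $\frac34-x>0$ at $\alpha=0$ and at least $\frac54$ at $\alpha=1$. It is therefore at least $\frac54\alpha\ge\frac54k$, which proves (18).

Next we show that $YZ>kmswD$ in each of the two cases.

*Case $\eta\le1/2$.* If $q\ge-\frac12$, then $s(1+sq)\le1+q\le1+a$. Otherwise $s(1+sq)\le\frac12\le1+a$. Thus $D_0\le1+a$.

Let $X=wY/D=g-\delta$. Since $X$ increases in $m$, we have $X\ge w\delta(1+a)/D_0\ge w\delta$. The left side of (3) has slope at least $4$ in $m$, so
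$$m\le\delta+\frac{\delta+X}{8}\le\frac{X(9+w)}{8w}.$$
Because $x\le\frac23$,
$$sw(9+w)\le10\,(1-\beta)\Big(1+\frac{2\beta}3\Big)\Big(1+\frac{\beta}{15}\Big)\le10\exp\Big(-\frac{4\beta}{15}\Big)\le10 .$$
Hence $kmsw^2\le\frac54kX<XZ$ by (18). Multiplying by $D/w$ gives the claim.

*Case $\beta\ge3/4$.* Here $s\le\frac14$, so $Z=D+w(1+2sq)\ge D+\frac58w$. Using $2\delta m\le(1-x)/2$ and $x\le2(1-x)$,
$$D\le(1-x)\Big(1+a+\frac k2\Big)+\frac{17}{64}x\le\frac{65}{32}(1-x).$$
Since $L\ge1-x\ge\frac13\ge\frac w5$,
$$\frac{LZ}{D}\ge(1-x)+\frac{4w}{13}\ge\frac{33}{65}w>2sw .$$
As $Y>kmL/2$, the claim follows.

In both cases, (15) and (17) give $dm/d\beta>0$. By (3), $W_A-W_B$ also has a positive derivative. Moreover,
$$\frac{dP_{A}}{d\beta}=\frac{R_\beta(a+km)}2+\frac{\partial P_A}{\partial m}\frac{dm}{d\beta},\qquad \frac{dP_{B}}{d\beta}=\frac{R_\beta(a-km)}2+\frac{\partial P_B}{\partial m}\frac{dm}{d\beta},$$
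where $R_\beta>0$ by (18). By (16), the first derivative is positive if $a+km\ge0$, which is $\alpha\le\bar\alpha(m)$. The second is negative if $a-km\le0$, which is $\alpha\ge\underline\alpha(m)$. The strict inclusion of intervals follows from $m>\delta$.

**Part (c).** Here $k=\frac12$, $a=0$ and $q=-\frac12$. At $\beta=0$ we have $Z=D=1-\frac x2+\delta m$, and
$$g=\delta+\frac{\delta+m/4}{D},\qquad g_\beta=\frac{x(\delta-m/4)}{D}.$$
For small $\delta$, part (a) lets us choose $\eta$ so that $m=\frac14$. As $\delta\to0$,
$$\eta\alpha g\to\ln3,\qquad g_m/g\to4,\qquad g_\beta/g\to-x .$$
By (17),
$$\frac{dm}{d\beta}\to-\frac{x\ln3}{16/3-4\ln3}<-x .$$
For small $\delta$, therefore,
$$Q^2\,\frac{d(Rm)}{d\beta}=\frac{xD}4+\Big(Q-\frac\delta4\Big)\frac{dm}{d\beta}<0,$$
because $Q=D+1$. Since $P_A=\frac12+\frac14Rm$ and $P_B=\frac12-\frac14Rm$, the result follows. ∎
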